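# A Short Proof of Operator-Based Generalization Bounds for Multitask Deep Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the Koopman-based Rademacher complexity bound of Mohammadigohari, Borsani and Di Fatta for invertible multi-output networks in vector-valued Sobolev spaces. Earlier proofs pull the terminal function back through the network and estimate its Sobolev norm by Fourier analysis. We push the sample forward and follow one number, the norm of its signed kernel embedding. An affine layer then takes one substitution in the integral that defines the kernel, and an activation takes only the definition of its operator norm. The proof needs no formula for the norm of a general Sobolev function and no inverse of the task matrix. The hypotheses and constants are unchanged. The same argument gives the injective bound without citing the trace theorem, and the Brownian bound without the Cameron–Martin characterization.

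## 1 Introduction

Koopman-based bounds control the capacity of a network through the determinants of its weight matrices as well as their norms. Hashimoto et al. (2024) introduced them for scalar outputs. Mohammadigohari, Borsani & Di Fatta (2026), cited below as MBD, prove multi-output versions in reproducing kernel Hilbert spaces (RKHSs) with a task-coupling matrix $\mathbf M$. We take their Theorem 1, on invertible networks, as the main theorem. Their Theorems 2 and 3 are its injective and Brownian counterparts.

The proofs of the main theorem known to us all show that the network class lies in a ball of the input Sobolev space. They express the RKHS norm through the Fourier transform, compute the transforms of translated and linearly transformed functions, and multiply the resulting operator norms.

**A sample-side perspective.** Rademacher complexity depends only on the values of a network at $n$ points. It is therefore enough to compute norms of combinations of $n$ kernel sections, and the kernel gives these norms directly.

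**Overview of results.** Fix the Rademacher signs. Let $N_l(\mathbf z)$ be the largest correlation with them that a unit-norm function at layer $l$ attains on the points $\mathbf z$. Then $N_l(\mathbf z)^2$ is a weighted integral of a squared trigonometric sum. A bias multiplies this sum by a phase, and a weight matrix changes its variable. These two observations give the layer factor of the theorem.

**Contributions.**

- **Invertible networks.** We prove the main theorem at full strength from the reproducing property and one linear substitution (Appendix A.1).
- **Injective networks.** We handle the embedding of a layer into a wider one in the same way as an activation, and obtain an explicit restriction constant.
- **Brownian networks.** We prove the Brownian bound by one substitution for the whole network.

## 2 Related Works

**Koopman-based bounds.** The determinant factor, the ratio of Sobolev symbols, and the change of variables behind them are due to Hashimoto et al. (2024). Mohammadigohari et al. (2025) and MBD carry that argument over to vector-valued spaces. Hashimoto et al. (2025) obtain different bounds that cover more activations. Mohammadigohari (2026) studies norms of complete predictors and extends the Cameron–Martin change of variables to finite-to-one maps.

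MBD exists in two versions with the same theorem numbers. The manuscript version allows a singular $\mathbf M$ in Theorem 1, while the arXiv version assumes $\mathbf M\succ0$ and nondecreasing Sobolev orders. Theorem 1 below contains both statements.

**Forward propagation of kernel features.** Moving kernel sections forward amounts to applying Perron–Frobenius operators, the adjoints of Koopman operators. Hashimoto, Ikeda & Kadri (2023) use this idea to bound the Rademacher complexity of deep kernel models in terms of operator norms and Gram matrices. Theirs is the closest precedent for our method. The equivalence between bounded composition operators and kernel inequalities is classical (Aronszajn, 1950; Paulsen & Raghupathi, 2016). Ikeda, Ishikawa & Sawano (2019) treat affine composition operators by comparing spectral densities.

**Kernel embeddings and Rademacher averages.** The integral formula for the norm of a kernel embedding is familiar from maximum mean discrepancy (Sriperumbudur et al., 2010). Our final second-moment step is that of Bartlett & Mendelson (2002). Our contribution is to combine these known ideas so that the analysis of the function spaces can be dropped from the proofs.

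## 3 Preliminaries

### 3.1 Notations

Fix a positive semidefinite matrix $\mathbf M\in\mathbb R^{m\times m}$, widths $d_0,\dots,d_L$, and real orders $s_l>d_l/2$. The Sobolev kernel at layer $l$ is

$$
k_l(x,y):=\int_{\mathbb R^{d_l}}e^{\mathrm i\omega^\top(x-y)}p_l(\omega)\,\mathrm d\omega,
\qquad
p_l(\omega):=c_{d_l}\left(1+\|\omega\|_2^2\right)^{-s_l}. \tag{1}
$$

The constant $c_d>0$ reflects the Fourier convention. The usual choice is $(2\pi)^{-d}$, and any other is allowed.

Let $\mathcal H_l=H^{s_l}(\mathbb R^{d_l},\mathbb R^m)$ be the vector-valued RKHS generated by $K_l:=k_l\mathbf M$, with norm $\|\cdot\|_l$. By definition (Micchelli & Pontil, 2005), this is the Hilbert space of functions that contains every $K_l(\cdot,x)v$ and has the reproducing property

$$
\langle h,K_l(\cdot,x)v\rangle_l=\langle v,h(x)\rangle,
\qquad h\in\mathcal H_l,\ x\in\mathbb R^{d_l},\ v\in\mathbb R^m. \tag{2}
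$$

For $\mathbf M\succ0$, Fourier inversion identifies $\|\cdot\|_l$ with the $\mathbf M^{-1}$-weighted Sobolev norm. The earlier proofs use both descriptions of the space. We use only (1) and (2).

Maps act on tuples pointwise: for $\mathbf z=(z_1,\dots,z_n)$, we write $\phi(\mathbf z):=(\phi(z_1),\dots,\phi(z_n))$.

### 3.2 Vector-valued Rademacher complexity

**Definition 1.** Let $\mathbf x=(x_1,\dots,x_n)$ be a sample from $\mathcal X\subset\mathbb R^{d_0}$, and let $\epsilon_1,\dots,\epsilon_n$ be independent and uniform on $\{-1,1\}^m$. For a class $\mathcal F$ of maps $\mathcal X\to\mathbb R^m$, set

$$
\widehat{\mathfrak R}_n^m(\mathcal F):=\frac1n\,\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{j=1}^n\langle\epsilon_j,f(x_j)\rangle\Big|.
$$

### 3.3 Deep networks and Koopman operators

A network is a function

$$
f=g\circ\Phi,\qquad
\Phi=\mathbf b_L\circ\mathbf W_L\circ\sigma_{L-1}\circ\cdots\circ\sigma_1\circ\mathbf b_1\circ\mathbf W_1, \tag{3}
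$$

with weights $\mathbf W_l\in\mathbb R^{d_l\times d_{l-1}}$, arbitrary biases $\mathbf b_l(x)=x+a_l$, and fixed activations $\sigma_l:\mathbb R^{d_l}\to\mathbb R^{d_l}$. The Koopman operator of a map $\phi$ is $\mathcal K_\phi h:=h\circ\phi$. In Section 4 we make the assumptions of MBD.

**Assumption 1.** The terminal map $g$ ranges over $\{g\in\mathcal H_L:\|g\|_L\le B_g\}$, and each $\mathcal K_{\sigma_l}:\mathcal H_l\to\mathcal H_l$ is bounded.

**Assumption 2.** For all $x\in\mathcal X$, $k_0(x,x)\le\kappa$.

## 4 Bounds in Vector-Valued Sobolev RKHSs

### 4.1 Invertible deep networks

Let $d_0=\dots=d_L=d$. For $C,D>0$, let $\mathcal F_{\rm inv}$ be the class of networks (3) whose weights lie in

$$
\mathsf W(C,D):=\{\mathbf W\in\mathbb R^{d\times d}:\|\mathbf W\|\le C,\ |\det\mathbf W|\ge D\}.
$$

Define

$$
\rho_l(\mathbf W):=\sup_{\omega\in\mathbb R^d}\left(\frac{(1+\|\mathbf W^\top\omega\|_2^2)^{s_{l-1}}}{(1+\|\omega\|_2^2)^{s_l}}\right)^{1/2}
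=\sup_{\omega\in\mathbb R^d}\left(\frac{p_l(\omega)}{p_{l-1}(\mathbf W^\top\omega)}\right)^{1/2}. \tag{4}
$$

**Theorem 1** (MBD, Theorem 1). *Under Assumptions 1 and 2,*

$$
\widehat{\mathfrak R}_n^m(\mathcal F_{\rm inv})\le B_g\sqrt{\frac{\kappa\operatorname{Tr}(\mathbf M)}{n}}\;\Lambda,
\qquad
\Lambda:=\sup_{\mathbf W_l\in\mathsf W(C,D)}\prod_{l=1}^L\frac{\rho_l(\mathbf W_l)}{|\det\mathbf W_l|^{1/2}}\prod_{l=1}^{L-1}\|\mathcal K_{\sigma_l}\|.
$$

The inequality $1+\|\mathbf W^\top\omega\|_2^2\le\max\{1,C^2\}(1+\|\omega\|_2^2)$ gives the case of equal orders.

**Corollary 1.** *If $s_l=s$ for all $l$, then*

$$
\widehat{\mathfrak R}_n^m(\mathcal F_{\rm inv})\le B_g\sqrt{\frac{\kappa\operatorname{Tr}(\mathbf M)}{n}}\left(\frac{\max\{1,C^s\}}{D^{1/2}}\right)^L\prod_{l=1}^{L-1}\|\mathcal K_{\sigma_l}\|.
$$

**Remark 1** (Comparison of proofs). Our proof shares with the earlier one a linear substitution, a product over layers, and a second moment. It replaces the following steps by the expansion of one finite square:

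- the Fourier description of the RKHS norm, which requires $\mathbf M^{-1}$ or, for singular $\mathbf M$, a quotient space;
- the shift rule for the Fourier transform and the separate estimate for biases;
- the dilation rule for the Fourier transform, which introduces a second Jacobian that partly cancels against the first.

In particular, we never have to show that affine maps act on the spaces $\mathcal H_l$, or that $f\in\mathcal H_0$.

### 4.2 Injective deep networks

Let $q_l:=d_l-d_{l-1}\ge0$. Let $\mathcal F_{\rm inj}$ be the class of networks (3) with $\|\mathbf W_l\|\le C$ and $\det(\mathbf W_l^\top\mathbf W_l)^{1/2}\ge D$.

Choose a matrix $\mathbf U_l$ whose columns form an orthonormal basis of $\operatorname{ran}(\mathbf W_l)$. The Sobolev space on this range is defined through such a basis. Restriction to the range is therefore the Koopman operator $\mathcal K_{\mathbf U_l}$ from $\mathcal H_l$ to $\mathcal H_{l-1}$. Put

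$$
\tilde\rho_l(\mathbf W):=\sup_{\omega\in\operatorname{ran}(\mathbf W)}\left(\frac{1+\|\mathbf W^\top\omega\|_2^2}{1+\|\omega\|_2^2}\right)^{s_{l-1}/2},
$$

and define $f_L:=g\circ\mathbf b_L$ and $f_l:=f_{l+1}\circ\mathbf W_{l+1}\circ\sigma_l\circ\mathbf b_l$ for $l<L$.

**Theorem 2** (cf. MBD, Theorem 2). *Under Assumptions 1 and 2,*

$$
\widehat{\mathfrak R}_n^m(\mathcal F_{\rm inj})\le B_g\sqrt{\frac{\kappa\operatorname{Tr}(\mathbf M)}{n}}\;
\sup\prod_{l=1}^L\frac{\mathrm G_l\,\tilde\rho_l(\mathbf W_l)}{\det(\mathbf W_l^\top\mathbf W_l)^{1/4}}\prod_{l=1}^{L-1}\|\mathcal K_{\sigma_l}\|,
$$

*with the supremum taken over the parameters of the class, in each of the following cases.*

1. *The restrictions are bounded, and $\mathrm G_l=\|\mathcal K_{\mathbf U_l}\|$.*
2. *The orders satisfy $s_{l-1}\le s_l-q_l/2$, and*
$$
\mathrm G_l^2=\frac{c_{d_l}}{c_{d_{l-1}}}\int_{\mathbb R^{q_l}}(1+\|\eta\|_2^2)^{-s_l}\,\mathrm d\eta,
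$$
*where the integral is $1$ if $q_l=0$.*
3. *The restrictions are bounded, and $\mathrm G_l=\|f_l\circ\mathbf U_l\|_{l-1}/\|f_l\|_l$, with $0/0:=0$.*

**Remark 2.** Case 1 gives the statement in the arXiv version of MBD, and case 3 gives the one in the manuscript. The manuscript's display contains both $B_g$ and $\|g\|_L$. Its proof yields a single such factor, as homogeneity in $g$ requires.

## 5 Bounds in Vector-Valued Brownian RKHSs

Let $\mathcal X=[-R,R]$, and let $J\supseteq\mathcal X$ be an interval. MBD take $J=\mathcal X$. Let $\mathcal H_{\rm B}$ be the RKHS on $J$ generated by $k^{(\rm B)}\mathbf M$, where

$$
k^{(\rm B)}(x,y):=\tfrac12\left(|x|+|y|-|x-y|\right).
$$

Let $\mathcal F^{(\rm B)}_{\rm inv}$ consist of the functions $g\circ\Phi$ with $\|g\|_{\mathcal H_{\rm B}}\le B_g$ and

$$
\Phi=W_L\circ\sigma_{L-1}\circ\cdots\circ\sigma_1\circ W_1,\qquad 0<D\le|W_l|\le C.
$$

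We assume that every layer maps $J$ into itself. Each $\sigma_l$ is injective and $C^1$, has a bounded derivative, and satisfies $\sigma_l(0)=0$.

**Theorem 3** (cf. MBD, Theorem 3). *Under these assumptions,*

$$
\widehat{\mathfrak R}_n^m\big(\mathcal F^{(\rm B)}_{\rm inv}\big)\le B_g\sqrt{\frac{R\operatorname{Tr}(\mathbf M)}{n}}\;
\sup_{D\le|W_l|\le C}\prod_{l=1}^L|W_l|^{1/2}\prod_{l=1}^{L-1}\|\sigma_l'\|_\infty^{1/2}.
$$

**Remark 3.** This is the bound in the arXiv version of MBD. It implies the bound in the manuscript, whose activation factor is $\|\sigma_l'\|_\infty\|(\sigma_l^{-1})'\|_\infty^{1/2}$. Indeed, $\|\sigma_l'\|_\infty\|(\sigma_l^{-1})'\|_\infty\ge1$, and the manuscript's further constants $C_{\rm lin}$ and $C_{\rm B}$ are at least $1$.

Only the arXiv version states that the layers preserve the domain and fix the origin. Both versions need this for their Koopman operators to act on $\mathcal H_{\rm B}$, whose elements are defined on $J$ and vanish at $0$.

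## 6 Limitations

The earlier proof of Theorem 1 is itself elementary, and our layer inequalities are dual to its operator estimates. The gain is in steps and prerequisites, and the bound is the same. Case 3 of Theorem 2 involves norms of particular functions, so there we return to the backward induction of the earlier work. As in MBD, boundedness of the activation operators is a hypothesis of Theorems 1 and 2. We do not revisit their separate results on shared operator learning.

## 7 Conclusion

The Koopman-based multitask bounds follow from tracking the kernel norm of the signed sample through the network. For both the Sobolev and the Brownian kernel, the square of this norm is an explicit integral, and the weight factors come from a substitution in it.

## A Proofs

### A.1 Proof of Theorem 1

We may assume $\Lambda<\infty$. Fix $\epsilon_1,\dots,\epsilon_n\in\mathbb R^m$. For a tuple $\mathbf z$ of $n$ points, set

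$$
N_l(\mathbf z):=\sup_{\|h\|_l\le1}\Big|\sum_j\langle\epsilon_j,h(z_j)\rangle\Big|,
\qquad
S_{\mathbf z}(\omega):=\sum_je^{\mathrm i\omega^\top z_j}\,\mathbf M^{1/2}\epsilon_j .
$$

By (2), $N_l(\mathbf z)=\|\sum_jK_l(\cdot,z_j)\epsilon_j\|_l$. Expanding the square and inserting (1) gives

$$
N_l(\mathbf z)^2=\sum_{j,j'}k_l(z_j,z_{j'})\,\epsilon_j^\top\mathbf M\epsilon_{j'}
=\int\|S_{\mathbf z}(\omega)\|_2^2\,p_l(\omega)\,\mathrm d\omega. \tag{5}
$$

*Affine layers.* For invertible $\mathbf W$,

$$
\begin{aligned}
N_l(\mathbf W\mathbf z+a)^2
&\overset{(a)}{=}\int\|S_{\mathbf z}(\mathbf W^\top\omega)\|_2^2\,p_l(\omega)\,\mathrm d\omega\\
&\overset{(b)}{\le}\rho_l(\mathbf W)^2\int\|S_{\mathbf z}(\mathbf W^\top\omega)\|_2^2\,p_{l-1}(\mathbf W^\top\omega)\,\mathrm d\omega
\overset{(c)}{=}\frac{\rho_l(\mathbf W)^2}{|\det\mathbf W|}\,N_{l-1}(\mathbf z)^2,
\end{aligned} \tag{6}
$$

where (a) uses $S_{\mathbf W\mathbf z+a}(\omega)=e^{\mathrm i\omega^\top a}S_{\mathbf z}(\mathbf W^\top\omega)$, (b) uses (4), and (c) substitutes $\xi=\mathbf W^\top\omega$.

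*Activations.* If $\|h\|_l\le1$, then $\|h\circ\sigma_l\|_l\le\|\mathcal K_{\sigma_l}\|$. Hence, by the definition of $N_l$,

$$
N_l(\sigma_l(\mathbf z))\le\|\mathcal K_{\sigma_l}\|\,N_l(\mathbf z). \tag{7}
$$

*Averaging.* Applying (6) and (7) layer by layer gives, for every $f=g\circ\Phi\in\mathcal F_{\rm inv}$,

$$
\Big|\sum_j\langle\epsilon_j,f(x_j)\rangle\Big|\le B_g\,N_L(\Phi(\mathbf x))\le B_g\,\Lambda\,N_0(\mathbf x). \tag{8}
$$

For Rademacher vectors, $\mathbb E\,\epsilon_j^\top\mathbf M\epsilon_{j'}=\delta_{jj'}\operatorname{Tr}(\mathbf M)$. Thus (5) gives

$$
\big(\mathbb E\,N_0(\mathbf x)\big)^2\le\mathbb E\,N_0(\mathbf x)^2=\operatorname{Tr}(\mathbf M)\sum_jk_0(x_j,x_j)\le n\kappa\operatorname{Tr}(\mathbf M). \tag{9}
$$

Take the supremum over $f$ in (8), take expectations, and divide by $n$. ∎

### A.2 Proof of Theorem 2

Write $\mathbf W_l=\mathbf U_l\mathbf V_l$, where $\mathbf V_l:=\mathbf U_l^\top\mathbf W_l$ is square. Then $|\det\mathbf V_l|=\det(\mathbf W_l^\top\mathbf W_l)^{1/2}>0$. For $\omega=\mathbf U_l\xi$ we have $\|\omega\|_2=\|\xi\|_2$ and $\mathbf W_l^\top\omega=\mathbf V_l^\top\xi$. So (6), with the order $s_{l-1}$ on both sides, reads

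$$
N_{l-1}(\mathbf V_l\mathbf z)\le A_l\,N_{l-1}(\mathbf z),
\qquad
A_l:=\frac{\tilde\rho_l(\mathbf W_l)}{\det(\mathbf W_l^\top\mathbf W_l)^{1/4}}. \tag{10}
$$

Also, $N_l(\mathbf z+a)=N_l(\mathbf z)$ by (5). In cases 1 and 2 it therefore suffices to prove

$$
N_l(\mathbf U_l\mathbf z)\le\mathrm G_l\,N_{l-1}(\mathbf z). \tag{11}
$$

Indeed, $N_l(\mathbf W_l\mathbf z+a_l)\le\mathrm G_lA_lN_{l-1}(\mathbf z)$ then takes the place of (6) in Appendix A.1.

*Case 1.* The argument for (7), applied to $\mathbf U_l$, gives (11).

*Case 2.* Write $\omega=\mathbf U_l\xi+\eta$ with $\eta\perp\operatorname{ran}(\mathbf U_l)$. Then $S_{\mathbf U_l\mathbf z}(\omega)=S_{\mathbf z}(\xi)$ does not depend on $\eta$, and

$$
\int p_l(\mathbf U_l\xi+\eta)\,\mathrm d\eta
\overset{(a)}{=}\mathrm G_l^2\,c_{d_{l-1}}(1+\|\xi\|_2^2)^{q_l/2-s_l}
\overset{(b)}{\le}\mathrm G_l^2\,p_{l-1}(\xi),
$$

where (a) rescales $\eta$ by $(1+\|\xi\|_2^2)^{1/2}$, as in the classical proof of the trace theorem, and (b) uses the condition on the orders. Integrating first over $\eta$ in (5) gives (11).

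*Case 3.* Inequality (10) holds for all $n$, all points, and all $\epsilon_j\in\mathbb R^m$. Hence, for $h\in\mathcal H_{l-1}$, the linear functional

$$
\sum_jK_{l-1}(\cdot,z_j)\epsilon_j\longmapsto\sum_j\langle\epsilon_j,h(\mathbf V_lz_j)\rangle
$$

is well defined and has norm at most $A_l\|h\|_{l-1}$. By (2), its domain is dense and its Riesz representative is $h\circ\mathbf V_l$. Thus $h\circ\mathbf V_l\in\mathcal H_{l-1}$ and $\|h\circ\mathbf V_l\|_{l-1}\le A_l\|h\|_{l-1}$. In the same way, $N_l(\mathbf z+a)=N_l(\mathbf z)$ shows that translations act on $\mathcal H_l$ with norm at most $1$.

Downward induction on $l$, with $h=f_l\circ\mathbf U_l$, now gives $f_l\in\mathcal H_l$ and

$$
\|f_L\|_L\le B_g,\qquad
\|f_l\circ\mathbf W_l\|_{l-1}\le A_l\mathrm G_l\|f_l\|_l,\qquad
\|f_l\|_l\le\|\mathcal K_{\sigma_l}\|\,\|f_{l+1}\circ\mathbf W_{l+1}\|_l\quad(l<L).
$$

Since $f=f_1\circ\mathbf W_1$, we obtain $\|f\|_0\le B_g\prod_{l\le L}A_l\mathrm G_l\prod_{l<L}\|\mathcal K_{\sigma_l}\|$. The claim follows from $|\sum_j\langle\epsilon_j,f(x_j)\rangle|\le\|f\|_0N_0(\mathbf x)$ and (9). ∎

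### A.3 Proof of Theorem 3

Let $I_x$ be the closed interval with endpoints $0$ and $x$. Then $k^{(\rm B)}(x,y)$ is the length of $I_x\cap I_y$: both equal $\min\{|x|,|y|\}$ if $xy>0$, and both vanish otherwise. Define $N$ as in Appendix A.1, using the unit ball of $\mathcal H_{\rm B}$. The expansion (5) becomes

$$
N(\mathbf z)^2=\int_J\|S_{\mathbf z}(t)\|_2^2\,\mathrm dt,
\qquad
S_{\mathbf z}(t):=\sum_j\mathbf 1_{I_{z_j}}(t)\,\mathbf M^{1/2}\epsilon_j .
$$

The map $\Phi$ is $C^1$, strictly monotone, and fixes $0$, so it maps $I_x$ onto $I_{\Phi(x)}$. Consequently $S_{\Phi(\mathbf x)}\circ\Phi=S_{\mathbf x}$, and $S_{\Phi(\mathbf x)}$ vanishes outside $\Phi(\mathcal X)$. Substituting $t=\Phi(u)$ gives

$$
N(\Phi(\mathbf x))^2=\int_{\mathcal X}\|S_{\mathbf x}(u)\|_2^2\,|\Phi'(u)|\,\mathrm du\le\|\Phi'\|_\infty\,N(\mathbf x)^2 .
$$

Therefore

$$
\Big|\sum_j\langle\epsilon_j,g(\Phi(x_j))\rangle\Big|\le B_g\,\|\Phi'\|_\infty^{1/2}\,N(\mathbf x).
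$$

The chain rule gives $\|\Phi'\|_\infty\le\prod_{l\le L}|W_l|\prod_{l<L}\|\sigma_l'\|_\infty$. Since $k^{(\rm B)}(x,x)=|x|\le R$ on $\mathcal X$, the computation (9) gives $\mathbb E\,N(\mathbf x)\le\sqrt{nR\operatorname{Tr}(\mathbf M)}$. Take the supremum over the class, take expectations, and divide by $n$. ∎
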